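# The Limits of Randomization Inference When N Equals One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an N-of-1 experiment with linear time-invariant carryover, a treatment effect is a linear functional of the impulse response, with weights $q$. Liang and Recht showed how to estimate it from coin-flip assignments when the errors are arbitrary but oblivious. We determine how far their estimator and design can be improved. For impulse responses in an $\ell_1$ ball and errors of mean square at most $\sigma^2$, the minimax risk after $T$ coin flips is asymptotic to $4\sigma^2\|\Gamma_q\|^2/T$, where $\Gamma_q$ is the Hankel matrix of $q$. This holds for fixed square-summable $q$, and uniformly over effects with $o(\sqrt T)$ lags. The optimal estimator correlates outcomes with *future* assignments. For uniformly bounded errors the formula holds up to an absolute constant, so a fixed effect is $\sqrt T$-estimable exactly when its generating function has bounded mean oscillation. Under the mean-square bound we also find the exact risk over all adaptive binary designs, for each fixed finitely supported $q$. It lies between $1$ and $\pi^2/8$ times $4\sigma^2\|q\|_2^2/T$, and both ends are sharp. With the same errors and geometrically decaying carryover, the average treatment effect has risk of order $\log^2T/T$ under coin flips and $\log T/T$ under the best design. We identify both constants; the first involves the Hörmander–Bernhardsson constant.

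***Keywords—*** causal inference, system identification, minimax lower bounds, Hankel operators, experimental design.

## 1 Introduction

A patient who alternates at random between two drugs produces a single time series. Each dose affects many later outcomes, and the patient's baseline may drift in ways that no stochastic model describes. Liang and Recht [18] showed that randomization still supports inference in the model

$$y_t=\sum_{s=0}^t g_sx_{t-s}+e_t,\qquad 0\le t<T. \tag{1}$$

Here $x_t\in\{0,1\}$ is the treatment, $g$ is an unknown impulse response, and $e$ is any sequence fixed before the experiment. They assign treatments by fair coins and estimate linear functionals of $g$ by the method of moments. Their confidence intervals cover effects with $O(\log T)$ lags when $g$ decays geometrically. Their variance formula suggests that only effects with short support are estimable, and they ask what better designs could achieve.

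Which of these limitations come from the estimator, which from the coin flips, and which from the problem itself? The three possibilities correspond to three norms of the weight vector $q$. Suppose that $\|g\|_1$ and the mean square of $e$ are bounded. The worst-case error of the method of moments is at least proportional to the $H^\infty$ norm of $q$. We prove that the best estimator under coin flips attains exactly the Hankel norm (Theorem 1). For fixed finitely supported $q$, the best adaptive design attains a norm within a sharp factor $\pi/\sqrt8$ of the Euclidean norm (Theorem 3).

The gaps can be large. The hyperbolically discounted effect, $q_k=1/(k+1)$, involves every lag. The method of moments misses the $\sqrt T$ rate for it, and our estimator achieves that rate. On the other hand, no analysis of a coin-flip trial is uniformly consistent for the cumulative effect of $\sqrt T$ lags.

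For coin flips, we show that these rates persist when the errors are uniformly bounded, as in the consistency theorem of [18] (Theorem 2). We also find the sharp constants for the average treatment effect under geometric decay and mean-square bounded errors (Theorem 4). Finally, for bounded nondegenerate errors and $o(T)$ lags, the optimal estimator has a confidence interval that needs only a residual sum of squares (Theorem 5).

### 1.1 Foundational Related Work

We draw on three literatures. Recent work on temporal experiments is compared in Section 2.5, once the estimands are in place.

**Causal inference.** Outcomes cannot respond to treatments that have not yet been given. Sims [23] turned this into a test. Roth and Sant'Anna [21] used it to reduce variance in staggered rollouts. Our estimator applies the same principle, with an adjustment chosen against the worst error sequence.

**System identification.** Goldenshluger and Polyak [7] and Granichin [8] showed that random inputs allow regression under arbitrary noise. Simchowitz, Boczar and Recht [22] obtained finite-sample upper bounds for dynamical systems. Min-max design of the input spectrum is studied in [20].

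**Hankel operators.** The function theory we use is classical. It consists of the theorems of Nehari [19], Bonsall [3], Fefferman [5] and Landau [16], and the description of optimal extensions by Adamyan, Arov and Krein [1]. Our contribution is to show that these extremal problems give the statistical limits of (1). The link is a factorization of the impulse response, $g=a*b$. An adversary who colors the errors with $a$ leaves the experimenter only the information carried by $b$.

## 2 Treatment Effects and Hankel Norms: Estimands and Estimators

### 2.1 Convolutions and Hankel Matrices

Write $[T]=\{0,\dots,T-1\}$, and let $u_k$ be the $k$th standard basis vector. Sequences are real and indexed by $k\ge0$ unless stated otherwise. The transform of $a$ is $\tilde a(\omega)=\sum_ka_ke^{ik\omega}$. Integrals and norms of transforms refer to normalized Lebesgue measure on the circle.

Let $\mathcal T_a$ be the $T\times T$ lower triangular Toeplitz matrix of convolution by $a$. Then $\mathcal T_{a*b}=\mathcal T_a\mathcal T_b$ and $\|\mathcal T_a\|_F^2=\sum_{k<T}(T-k)a_k^2$. For $a\in\ell_2$, the operator norm $\|\mathcal T_a\|$ increases to $\|\tilde a\|_\infty\le\|a\|_1$ as $T\to\infty$.

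The Hankel matrix of $q\in\ell_2$ is $\Gamma_q=(q_{j+k})_{j,k\ge0}$. It satisfies
$$\langle a,\Gamma_qb\rangle=\langle q,a*b\rangle .$$
An *extension* of $q$ is a two-sided sequence $p\in\ell_2(\mathbb Z)$ with $p_k=q_k$ for all $k\ge0$. Nehari's theorem [19] states that
$$\|\Gamma_q\|=\min\{\|\tilde p\|_\infty:\ p\text{ extends }q\}, \tag{2}$$
where both sides may be infinite. Real extensions suffice, because taking real parts of the coefficients increases no $L^\ell$ norm of the transform. By Fefferman's theorem [5], the quantity (2) is finite if and only if $\tilde q$ has bounded mean oscillation.

### 2.2 Estimands and Minimax Risk

The estimands of [18] are
$$\tau(q)=\tau(q;g)=\sum_{k<T}\Big(1-\frac kT\Big)q_kg_k .$$
The choice $q=\mathbf 1_{<K}$ gives the cumulative effect of $K$ lags, and $q=\mathbf 1$ gives the average treatment effect. Fix $B,\sigma>0$ and define
$$\Theta_2=\{(g,e):\|g\|_1\le B,\ \|e\|_2^2\le\sigma^2T\},\qquad \Theta_\infty=\{(g,e):\|g\|_1\le B,\ \|e\|_\infty\le\sigma\}\subset\Theta_2 .$$

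A *design* chooses $x_t\in\{0,1\}$ as a function of a random seed and of $y_0,\dots,y_{t-1}$. An *estimator* is any function of the seed and $y$. The pair $(g,e)$ does not depend on the seed. We write $z=2x-\mathbf 1$. In the *Bernoulli design* the $z_t$ are independent fair signs.

Let $R_T^{\rm Ber}(q;\Theta)$ be the infimum over estimators of $\sup_\Theta\mathbb E(\widehat\tau-\tau(q))^2$ under the Bernoulli design. Let $R_T^{\rm all}(q;\Theta)$ be the infimum over both designs and estimators.

The method-of-moments estimator of [18] is $\frac2T\langle\mathcal T_qz,y\rangle$, and it is unbiased for $\tau(q)$. At $g=0$ its variance is $4\|\mathcal T_q^\top e\|_2^2/T^2$. Its maximal risk over $\Theta_2$ is therefore at least
$$4\sigma^2\|\mathcal T_q\|^2/T. \tag{3}$$

### 2.3 Estimation with Future Assignments

The method of moments weights $y_t$ by a combination of present and past signs. Adding future signs to the weight creates no bias. It replaces $q$ by an extension $p$, and (2) identifies the best one. We define the estimator for a family of designs that will also serve in Section 4.

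A *block design* is specified by an integer $m$ and a law $\nu$ on $\{\pm1\}^m$ that is invariant under negation. Concatenate independent draws from $\nu$, and shift the result by an independent uniform offset $U\in[m]$. This gives a stationary sequence $(z_t)_{t\in\mathbb Z}$ with spectral density
$$S=\tfrac1m\,\mathbb E_{v\sim\nu}|\tilde v|^2 .$$
Only the signs with $t\in[T]$ are administered; the others belong to the seed. We require $S_{\min}=\min S>0$. The Bernoulli design has $m=1$ and $S=1$.

Let $p$ be an extension of $q$ with $|\tilde p|^2\le\gamma^2S$. Define weights $w^p=f*z$ on $[T]$, where $f$ is the two-sided filter with $\tilde f=\tilde p/S$. Then
$$\mathbb E[w^p_tz_{t-k}]=p_k,\qquad \mathbb E\langle w^p,h\rangle^2=\int\frac{|\tilde p|^2}{S}|\tilde h|^2\le\gamma^2\|h\|_2^2\quad(h\in\mathbb R^T). \tag{4}$$

We remove the contribution of $g$ to the variance with a pilot estimate. Put $\eta=T^{-1/6}$ and $\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-\eta)_+$. For $k\le(1-\eta)T$, let
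$$\check g_k=\frac2{T-k}\sum_{t=k}^{T-1}w_t^{u_k}y_t,\qquad \widehat g_k=\operatorname{soft}(\check g_k),$$
and set $\widehat g_k=0$ for larger $k$. Split $[T]$ into consecutive intervals of length $\lceil\eta T\rceil$, the last possibly shorter. Let $P$ be the orthogonal projection that subtracts the mean on each interval. The residual and the estimator are
$$\widehat e=P(y-\mathcal T_{\widehat g}x),\qquad \widehat\tau_p=\tau(q;\widehat g)+\frac2T\langle w^p,\widehat e\rangle . \tag{5}$$
Neither $B$ nor $\sigma$ enters this definition.

**Proposition 1 (Linear Expansion).** *There are an absolute constant $C_0$ and a constant $C=C(B,\sigma)$ such that, with $D=C(m/S_{\min})^{C_0}$, every $(g,e)\in\Theta_2$ satisfies*
$$\Big\|\widehat\tau_p-\tau(q)-\tfrac2T\langle w^p,Pe\rangle\Big\|_{L^2}\le D\gamma T^{-7/12},\qquad \mathbb E\|\widehat e-Pe\|_2\le DT^{5/12}.$$
*Consequently, by (4),*
$$\sup_{\Theta_2}\mathbb E(\widehat\tau_p-\tau(q))^2\le\frac{\gamma^2}T\big(2\sigma+DT^{-1/12}\big)^2. \tag{6}$$

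The proof is in Appendix A.2. There is no restriction on the support of $q$.

### 2.4 Example Utility of Future Assignments

For effects with finitely many lags, the optimal Bernoulli weights come from one eigenvector. The next proposition collects classical facts [1, 16] in our notation.

**Proposition 2 (Optimal Weights).** *Let $q\ne0$ be supported on $[K]$ and put $\gamma=\|\Gamma_q\|$. Let $v\in\mathbb R^K$ be a unit vector with $\Gamma_qv=\pm\gamma v$. The minimizer in (2) is $\tilde p=\pm\gamma\,\tilde v/\overline{\tilde v}$, so $|\tilde p|\equiv\gamma$. Moreover,*
$$1\le\frac{\|\tilde q\|_\infty}{\gamma}\le L_K:=\sum_{j<K}16^{-j}\binom{2j}j^2\sim\frac{\log K}\pi .$$
*The first inequality is strict unless $q$ has a single nonzero entry. The second is attained for every $K$.*

*Proof.* A minimizer $p$ satisfies $\pm\gamma=\langle q,v*v\rangle=\int\overline{\tilde p}\,\tilde v^2$. Since $|\tilde p|\le\gamma$ and $\int|\tilde v|^2=1$, this forces $\overline{\tilde p}\,\tilde v^2=\pm\gamma|\tilde v|^2$, which is the stated formula. If $\|\tilde q\|_\infty=\gamma$, then $q$ is its own optimal extension. A polynomial of constant modulus on the circle is a monomial.

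The function
$$F(\zeta)=\gamma^{-1}\sum_{j\ge0}p_{K-1-j}\,\zeta^j \tag{7}$$
is analytic and bounded by one in the unit disc. Landau's theorem [16] bounds the modulus of the sum of the first $K$ Taylor coefficients of any such function by $L_K$, with equality for a function with real coefficients. Applied to the rotations of $F$, it gives the upper bound. Reversing the first $K$ coefficients of Landau's extremal function gives a $q$ that attains it. ∎

Consider the two-day cumulative effect $q=(1,1)$ used as an example in [18]. Its Hankel norm is the golden ratio $\varphi$, and the optimal weights are
$$w_t=z_{t-1}+z_t-\varphi^{-1}z_{t+1}+\varphi^{-2}z_{t+2}-\cdots .$$
For $q=\mathbf 1_{<K}$, put $\alpha=\pi/(4K+2)$. The positive vector $(\cos((2j+1)\alpha))_{j<K}$ is an eigenvector of $\Gamma_q$ with eigenvalue $1/(2\sin\alpha)$, which is therefore the norm. For $q_k=1/(k+1)$, $\Gamma_q$ is the Hilbert matrix, whose norm is $\pi$. Table 1 combines these values with the theorems below.

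| Effect | Method of moments, at least | Best estimator, Bernoulli design | Best design and estimator |
|---|---|---|---|
| Single lag | $1$ | $1$ | $1$ |
| $q=(1,\pm1)$ | $4$ | $\varphi^2\approx2.618$ | $2$ |
| Cumulative, $K$ lags | $K^2$ | $(2\sin\alpha)^{-2}\sim4K^2/\pi^2$ | $K$ |
| $q_k=1/(k+1)$ | $\log^2T$ | $\pi^2$ | not determined |
| Average effect, geometric decay | $K_T^2$ | $(0.2926\ldots)K_T^2$ | $K_T$ |

*Table 1: Leading term of the maximal risk under mean-square bounded errors, in units of $4\sigma^2/T$. The quantity $K_T\asymp\log T$ is defined in Section 4.2.*

### 2.5 Connection to Existing Approaches

**Time series experiments.** Lin and Ding [25] study regression estimators of lagged effects from a design-based viewpoint. Guo and Liang [9] optimize Markovian designs for least squares, assuming a fixed finite impulse response and i.i.d. errors. We keep the adversarial errors and infinite memory of [18], and we optimize over all estimators and all adaptive designs.

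**Switchback experiments.** Bojinov, Simchi-Levi and Zhao [2] derive minimax schedules for the Horvitz–Thompson estimator under finite carryover. Hu and Wager [12] treat geometric mixing. The closest work in method is by Hu [11], who bounds the worst-case Horvitz–Thompson error of a renewal design by the peaks of associated spectral densities; (4) is a bound of that kind. These papers allow nonlinear responses and target the global effect. Linearity lets us handle general weights $q$ and match the upper bounds with exact lower bounds.

**Design-based minimax theory.** Lower bounds over all estimators have recently been developed without interference [24] and under network interference [13, 14]. There, potential outcomes vary freely across units. In (1), one impulse response is shared by all times, and the Hankel structure comes from this invariance.

## 3 Bernoulli Design and Minimax Risk

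The results of this section hold in either of two regimes as $T\to\infty$.

**Assumption 1.** Either (a) $q\in\ell_2$ is fixed and nonzero, or (b) $q\neq0$ may depend on $T$ and is supported on $[K]$ with $K=o(\sqrt T)$.

### 3.1 Errors Bounded in Mean Square

**Theorem 1 (Exact Risk).** *Under Assumption 1,*
$$R_T^{\rm Ber}(q;\Theta_2)=(1+o(1))\,\frac{4\sigma^2\|\Gamma_q\|^2}T .$$
*When $\|\Gamma_q\|=\infty$, this means $TR_T^{\rm Ber}\to\infty$.*

By (3) and Proposition 2, the method of moments is therefore not asymptotically minimax for any fixed finitely supported $q$ with two or more nonzero entries. Over effects with $K$ lags, its risk can be too large by a factor of at least $L_K^2$.

All our lower bounds use one construction. Take sequences $a,b$, put $d=a*b$, and fix $r,s>0$. Draw $\theta$ from the density $r^{-1}\cos^2(\pi\theta/2r)$ on $[-r,r]$. Draw $\xi\in\mathbb R^T$ independently, and set
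$$g=\theta d,\qquad e=s\mathcal T_a\xi-\tfrac\theta2\mathcal T_d\mathbf 1 . \tag{8}$$
This pair is independent of the seed, and the outcomes are
$$y=\mathcal T_ay^\circ,\qquad y^\circ=\tfrac\theta2\mathcal T_bz+s\xi .$$
Every estimator is thus a function of the seed and $y^\circ$. Suppose that these have a likelihood that is absolutely continuous in $\theta$, with Fisher information at most $J$. The van Trees inequality [6] then gives, for every $\widehat\theta$,
$$\mathbb E(\widehat\theta-\theta)^2\ge(J+\pi^2/r^2)^{-1}. \tag{9}$$

**Lemma 1.** *Let $a,b\in\ell_2$ with $\|a\|_2=1$ and $\|\tilde a\|_\infty<\infty$. Let $d=a*b$, $0<\epsilon<1$ and $r\|d\|_1\le\epsilon\sigma$. Put $\beta=\|b\|_2^2$ for the Bernoulli design, and $\beta=T^{-1}\max_{v\in\{\pm1\}^T}\|\mathcal T_bv\|_2^2$ for an arbitrary design. Over $g\in\{\theta d:|\theta|\le r\}$ and $\|e\|_2^2\le\sigma^2T$, every estimator of $\tau(q)$ has maximal risk at least*
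$$\tau(q;d)^2\left[\Big(\frac{\beta T}{4(1-\epsilon)^2\sigma^2}+\frac{\pi^2}{r^2}\Big)^{-1}-4r^2\exp\Big(-\frac{\epsilon^2T}{8\|\tilde a\|_\infty^2}\Big)\right].$$

*Proof.* Assume $\tau(q;d)\ne0$. Use (8) with standard Gaussian $\xi$ and $s=(1-\epsilon)\sigma$. Because $\mathcal T_a$ is lower triangular, $z_t$ is a function of the seed and $y^\circ_0,\dots,y^\circ_{t-1}$, and this function does not involve $\theta$. The score is therefore the martingale sum $\sum_t(\mathcal T_bz)_t\xi_t/(2s)$. Its variance is $\mathbb E\|\mathcal T_bz\|_2^2/(4s^2)\le\beta T/(4s^2)$.

The map $\xi\mapsto\|\mathcal T_a\xi\|_2$ is $\|\tilde a\|_\infty$-Lipschitz and has mean at most $\sqrt T$. By Gaussian concentration, it exceeds $(1+\epsilon/2)\sqrt T$ with probability at most $\exp(-\epsilon^2T/(8\|\tilde a\|_\infty^2))$. Outside this event,
$$\|e\|_2\le\big[(1-\epsilon)(1+\epsilon/2)+\epsilon/2\big]\sigma\sqrt T\le\sigma\sqrt T .$$
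Let $\widehat\theta$ be $\widehat\tau/\tau(q;d)$ clipped to $[-r,r]$. Its Bayes risk is at most the maximal risk divided by $\tau(q;d)^2$, plus $4r^2$ times the exceptional probability. Now apply (9). ∎

*Proof of Theorem 1.* The upper bound follows from (2) and (6).

In case (a), take finitely supported unit vectors $a,b$, and fix $r$ with $r\|d\|_1\le\min(B,\epsilon\sigma)$. Since $\tau(q;d)\to\langle a,\Gamma_qb\rangle$, Lemma 1 gives
$$\liminf TR_T^{\rm Ber}\ge4(1-\epsilon)^2\sigma^2\langle a,\Gamma_qb\rangle^2 .$$
Take the supremum over $a$, $b$ and $\epsilon$.

In case (b), choose unit vectors $a,b\in\mathbb R^K$ with $\langle a,\Gamma_qb\rangle=\gamma:=\|\Gamma_q\|$. Then $\|\tilde a\|_\infty^2\le K$ and $\|d\|_1\le K$. Since $|q_k|\le\gamma$,
$$|\tau(q;d)-\langle q,d\rangle|\le\gamma K\|d\|_1/T=o(\gamma). \tag{10}$$
Take $r=\min(B,\epsilon\sigma)/K$. In Lemma 1 we have $r^{-2}=o(T)$, and the exponential term is $o(1/T)$. Letting $T\to\infty$ and then $\epsilon\to0$ finishes the proof. ∎

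### 3.2 Uniformly Bounded Errors

The Gaussian errors above are not uniformly bounded, and clipping them would destroy the factorization $y=\mathcal T_ay^\circ$. A nonlinear estimator might therefore hope for a better rate on $\Theta_\infty$. We show that it can gain at most a constant factor.

**Theorem 2 (Bounded Errors).** *There is an absolute constant $c>0$ such that, under Assumption 1,*
$$(c-o(1))\frac{\sigma^2\|\Gamma_q\|^2}T\le R_T^{\rm Ber}(q;\Theta_\infty)\le(4+o(1))\frac{\sigma^2\|\Gamma_q\|^2}T,$$
*with the same convention for an infinite norm. In particular, a fixed $q\in\ell_2$ has $R_T^{\rm Ber}(q;\Theta_\infty)=O(1/T)$ if and only if $\tilde q$ has bounded mean oscillation.*

The proof has two ingredients. The first is that the adversary loses only a constant by coloring the errors with a single damped oscillator. For complex $\lambda$ with $|\lambda|<1$, let $\kappa_\lambda=(\sqrt{1-|\lambda|^2}\,\lambda^k)_{k\ge0}$. Bonsall's theorem [3] provides an absolute $c_0>0$ such that every $q\in\ell_2$ satisfies
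$$\sup_{|\lambda|<1}\|\Gamma_q\kappa_\lambda\|_2\ge c_0\|\Gamma_q\|, \tag{11}$$
including when the right side is infinite.

The second is that an oscillator can be kept bounded for all time at a constant cost in information. This lemma is proved in Appendix A.3.

**Lemma 2.** *For all $|\lambda|<1$ and all $T$, there is a random vector $\xi\in\mathbb R^T$ with a locally Lipschitz density and Fisher information matrix at most $12I$, such that $\|\mathcal T_{\kappa_\lambda}\xi\|_\infty\le32$ almost surely.*

*Proof of Theorem 2.* The upper bound is inherited from $\Theta_2$.

Let $a$ be the real or imaginary part of $\kappa_\lambda$. Use (8) with $\xi$ from Lemma 2, $s=\sigma/64$ and $r\|d\|_1\le\sigma$. Then $\|e\|_\infty\le\sigma$ almost surely. Given $z$, the vector $y^\circ$ follows a location family, so $J\le12\,\mathbb E\|\mathcal T_bz\|_2^2/(4s^2)$. By (9), the maximal risk over $g\in\{\theta d:|\theta|\le r\}$ and $\|e\|_\infty\le\sigma$ is at least
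$$\frac{\tau(q;d)^2}{C_1\|b\|_2^2\,T/\sigma^2+\pi^2/r^2},\qquad C_1=3\cdot64^2 . \tag{12}$$

In case (a), take a finitely supported unit vector $b$ and a small fixed $r$. Then $d$ is summable and $\tau(q;d)\to\langle b,\Gamma_qa\rangle$. Optimizing over $b$ gives $\liminf TR_T^{\rm Ber}\ge\sigma^2\|\Gamma_qa\|_2^2/C_1$. One of the two choices of $a$ has $\|\Gamma_qa\|_2^2\ge\frac12\|\Gamma_q\kappa_\lambda\|_2^2$, so (11) gives the claim.

In case (b), write $\gamma=\|\Gamma_q\|$ and choose $\lambda$ with $\|\Gamma_q\kappa_\lambda\|_2\ge c_0\gamma/2$. The matrix $\Gamma_q$ sees only the first $K$ coordinates, so
$$c_0^2/4\le1-|\lambda|^{2K}\le2K(1-|\lambda|).$$
Hence $\|\kappa_\lambda\|_1^2\le2/(1-|\lambda|)=O(K)$. Choose $a$ with $\|\Gamma_qa\|_2\ge c_0\gamma/4$, and let $b=\Gamma_qa/\|\Gamma_qa\|_2\in\mathbb R^K$. Then $\|d\|_1=O(K)$ and $\langle q,d\rangle\ge c_0\gamma/4$, and (10) still holds. With $r=\min(B,\sigma)/\|d\|_1$ we have $r^{-2}=o(T)$, and (12) completes the proof. ∎

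The range $K=o(\sqrt T)$ in Assumption 1 is also the exact threshold for cumulative effects.

**Corollary 1.** *For $\Theta\in\{\Theta_2,\Theta_\infty\}$ and $K\le T$, we have $R_T^{\rm Ber}(\mathbf 1_{<K};\Theta)\to0$ if and only if $K=o(\sqrt T)$.*

*Proof.* Sufficiency follows from (6). For necessity, take $n\ge2$ and $\lambda=1-1/n$, and define
$$d_k=\frac{\min(k,n-k)_+}n,\qquad a=\kappa_\lambda,\qquad b_k=\frac{d_k-\lambda d_{k-1}}{\sqrt{1-\lambda^2}}. \tag{13}$$
Then $d=a*b$ is nonnegative and supported on $[n]$, and $\|d\|_1\sim n/4$. At most $n$ entries of $b$ are nonzero, each of size at most $2/\sqrt n$. Thus $\|b\|_2^2\le4$.

If $K\ge\delta\sqrt T$ along a subsequence, take $n=\lfloor\delta\sqrt T\rfloor$ and $r=\min(B,\sigma)/n$. The bound (12) then stays away from zero. ∎

## 4 General Designs and Long-Run Effects

### 4.1 Optimal Binary Designs

Let $\mathcal M$ be the set of spectral measures of stationary $\pm1$-valued sequences, defined by $\mathbb Ez_0z_k=\int e^{ik\omega}d\mu$. It is convex and weakly compact, being a continuous affine image of the set of shift-invariant laws on $\{\pm1\}^{\mathbb Z}$. For finitely supported $b$ and $q$, define
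$$\|b\|_\pm^2=\max_{\mu\in\mathcal M}\int|\tilde b|^2d\mu,\qquad \gamma_\pm(q)=\sup_{b\ne0}\frac{\|\Gamma_qb\|_2}{\|b\|_\pm}.$$
Thus $\|b\|_\pm^2$ is the largest output power that a binary input can draw from the filter $b$.

**Theorem 3 (All Adaptive Designs).** *For every fixed finitely supported $q\neq0$,*
$$\lim_{T\to\infty}TR_T^{\rm all}(q;\Theta_2)=4\sigma^2\gamma_\pm(q)^2,$$
*and block designs come arbitrarily close to this limit. Furthermore,*
$$\|q\|_2^2\le\gamma_\pm(q)^2\le\frac{\pi^2}8\|q\|_2^2 . \tag{14}$$
*The first inequality is an equality for $q\in\{\pm1\}^K$. The constant $\pi^2/8$ cannot be lowered.*

In particular, reacting to past outcomes does not improve the minimax constant. The optimal designs are supplied by the following lemma, proved in Appendix A.4.

**Lemma 3.** *If $q$ is finitely supported and $\gamma>\gamma_\pm(q)$, then there are a block design with $S_{\min}>0$ and an extension $p$ of $q$ such that $|\tilde p|^2\le\gamma^2S$.*

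*Proof of Theorem 3.* Lemma 3 and (6) give the upper bound on the limit.

For $v\in\{\pm1\}^T$, concatenating blocks $\pm v$ with a random offset produces the spectral density $|\tilde v|^2/T$. Hence
$$\|\mathcal T_bv\|_2^2\le\int|\tilde b|^2|\tilde v|^2\le T\|b\|_\pm^2 .$$
Given $b$ with $\Gamma_qb\ne0$, apply Lemma 1 with $a=\Gamma_qb/\|\Gamma_qb\|_2$ and a small fixed $r$. We have $\beta\le\|b\|_\pm^2$ and $\tau(q;d)\to\|\Gamma_qb\|_2$. This gives the matching lower bound.

Taking $b=u_0$ proves the first inequality of (14). If $q\in\{\pm1\}^K$, then blocks $\pm q$ give $K\|b\|_\pm^2\ge\int|\tilde b|^2|\tilde q|^2\ge\|\Gamma_qb\|_2^2$, so equality holds.

For the second inequality, use the square wave $z_t=\operatorname{sign}\cos(\omega t+\Phi)$ with a uniform phase $\Phi$. As a function of $\Phi$, the sum $\sum_kb_kz_k$ has Fourier coefficients of modulus $\frac2\pi|\tilde b(\omega)|$ at $\pm1$. Bessel's inequality gives $\|b\|_\pm^2\ge\frac8{\pi^2}\|\tilde b\|_\infty^2$. Combine this with $\|\Gamma_qb\|_2\le\|q\|_2\|\tilde b\|_\infty$.

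For sharpness, let $b_k=\frac2n\cos k$ for $k<n$. Given a stationary sign sequence, put $Z_t=\frac1n\sum_{k<n}e^{ik}z_{t+k}$. Uniform equidistribution of an irrational rotation gives
$$|Z_t|\le\max_\phi\frac1n\sum_{k<n}|\cos(k+\phi)|=\frac2\pi+o(1).$$
Also $Z_1=e^{-i}Z_0+O(1/n)$, so stationarity forces $\mathbb EZ_0^2=O(1/n)$. Uniformly over $\mathcal M$,
$$\int|\tilde b|^2d\mu=\mathbb E(2\operatorname{Re}Z_0)^2=2\mathbb E|Z_0|^2+2\operatorname{Re}\mathbb EZ_0^2\le\frac8{\pi^2}+o(1).$$
Now take $q_k=\cos k$ for $k<K$. For $j\le K-n$ we have $(\Gamma_qb)_j=\operatorname{Re}(e^{ij}\tilde b(1))$. It follows that $\liminf_K\|\Gamma_qb\|_2^2/\|q\|_2^2\ge|\tilde b(1)|^2$, which tends to one as $n\to\infty$. ∎

### 4.2 The Average Treatment Effect

Liang and Recht estimate the long-run effect of a geometrically decaying response by truncating at $\Theta(\log T)$ lags. Fix $A>0$ and $0<\rho<1$. Let $\Theta_2^\rho$ and $\Theta_\infty^\rho$ be the classes of Section 2.2 with the constraint $\|g\|_1\le B$ replaced by $|g_k|\le A\rho^k$ for all $k$. Put
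$$K_T=\frac{\log T}{2\log(1/\rho)} .$$

Let $\mathscr C$ be the best constant in $|f(0)|\le\mathscr C\int_{\mathbb R}|f|$ over entire functions of exponential type at most $\pi$. Hörmander and Bernhardsson [10] showed that $\mathscr C=0.54092882\ldots$; see also [4].

**Theorem 4 (Average Treatment Effect).** *As $T\to\infty$,*
$$R_T^{\rm Ber}(\mathbf 1;\Theta_2^\rho)\sim\frac{4\sigma^2\mathscr C^2K_T^2}T,\qquad R_T^{\rm all}(\mathbf 1;\Theta_2^\rho)\sim\frac{4\sigma^2K_T}T,\qquad R_T^{\rm Ber}(\mathbf 1;\Theta_\infty^\rho)\asymp\frac{\sigma^2K_T^2}T .$$
*For any deterministic truncation $K=K(T)$, the method of moments with $q=\mathbf 1_{<K}$ has maximal risk at least $(4-o(1))\sigma^2K_T^2/T$ for $\tau(\mathbf 1)$ over $\Theta_2^\rho$.*

The constant $\mathscr C$ enters through a limit of Levin and Lubinsky [17], whose normalization we verify in Appendix A.5:
$$N_K:=\max\Big\{\sum_{k<K}d_k:\ d\in\mathbb R^K,\ \|\tilde d\|_1\le1\Big\}\sim\mathscr CK . \tag{15}$$

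*Proof of Theorem 4.* Fix $0<\epsilon<1$, to be sent to zero after $T\to\infty$.

For the upper bounds, let $K=\lceil(1+\epsilon)K_T\rceil$, so that $\sum_{k\ge K}|g_k|=O(T^{-(1+\epsilon)/2})$. By the Hahn–Banach theorem, there is a real two-sided $p$ with $p_k=1$ on $[K]$ and $\|\tilde p\|_\infty=N_K$. Let $q$ be its restriction to $k\ge0$. Since $|p_k|\le N_K$, we have $|\tau(q)-\tau(\mathbf 1)|=o(T^{-1/2})$. Then (6) gives both Bernoulli upper bounds.

For general designs, take $p=q=\mathbf 1_{<K}$ and $m=K$. Let a block be $\pm\mathbf 1$ with probability $1-\epsilon$, and uniform otherwise. Then $S=(1-\epsilon)|\tilde q|^2/K+\epsilon$, so (6) applies with $\gamma^2=K/(1-\epsilon)$. Here $D$ is polylogarithmic in $T$, so $DT^{-1/12}\to0$.

For the lower bounds, let $K=\lfloor(1-\epsilon)K_T\rfloor$ and $r=AT^{-(1-\epsilon)/2}$. Any $d$ supported on $[K]$ with $\|d\|_\infty\le1$ satisfies $r|d_k|\le A\rho^k$ and $r\|d\|_1\to0$. Also $r^{-2}=o(T)$ and $\tau(\mathbf 1;d)=\sum_kd_k+o(1)$. We make three choices of $d$.

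- Let $d$ attain (15), so that $\|d\|_\infty\le\|\tilde d\|_1=1$. Inner–outer factorization gives $d=a*b$ with real $a,b$ and $|\tilde a|^2=|\tilde b|^2=|\tilde d|\le K$. Lemma 1 with $\beta=1$ gives the first lower bound.
- Let $d=a=\mathbf 1_{<K}/\sqrt K$ and $b=u_0$. Then $\beta=1$ for every design, and Lemma 1 gives the second.
- Let $d$ be as in (13) with $n=K$. Then (12) gives the third.

Finally, consider the method of moments with truncation $K$. If $K\le(1-\epsilon)K_T$, its squared bias at $g=A\rho^Ku_K$ is at least of order $T^{-1+\epsilon}$. Otherwise (3) applies, with $\|\mathcal T_q\|\ge\langle\mathbf 1,\mathcal T_q\mathbf 1\rangle/T\ge(1-\epsilon-o(1))K_T$. ∎

## 5 Inference: Confidence Intervals

Under the Bernoulli design, the optimal filter of Proposition 2 has constant modulus. The weights $w_t^p$ are then uncorrelated, and the leading variance depends on $e$ only through $\|Pe\|_2$. No autocorrelation of the errors has to be estimated.

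**Theorem 5 (Studentized Limit).** *Use the Bernoulli design. Let $q\ne0$ be supported on $[K]$ with $K=o(T)$, and let $p$ be its optimal extension. Let $(g,e)\in\Theta_\infty$ satisfy $\liminf\|Pe\|_2^2/T>0$. All of these may depend on $T$. Then*
$$\frac{T\,(\widehat\tau_p-\tau(q))}{2\|\Gamma_q\|\,\|\widehat e\|_2}\Rightarrow\mathcal N(0,1).$$

*Proof.* Write $\gamma=\|\Gamma_q\|$. By Proposition 1, it suffices to show that $\langle w^p,Pe\rangle/(\gamma\|Pe\|_2)$ is asymptotically standard normal. The numerator equals $\sum_jc_jz_j$, where $c_j=\sum_{t\in[T]}p_{t-j}(Pe)_t$. Since $|\tilde p|\equiv\gamma$, we have $\|c\|_2=\gamma\|Pe\|_2$. By Lindeberg's theorem, it remains to prove $\|c\|_\infty=o(\gamma\sqrt T)$.

By Proposition 2, the function $F=\sum_jF_j\zeta^j$ in (7) is a Blaschke product of degree less than $K$. Thus $\sum_jF_j^2=1$, and the argument principle gives $\sum_jjF_j^2=\deg F<K$. Split the indices at $L=\lceil\sqrt{KT}\rceil$ and apply Cauchy–Schwarz. Any $T$ of the numbers $|F_j|$ then sum to at most
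$$\sqrt L+\sqrt{TK/L}=O\big((KT)^{1/4}\big)=o(\sqrt T).$$
Since $\|Pe\|_\infty\le2\sigma$, the claim follows. ∎

Under these conditions, the interval
$$\widehat\tau_p\pm\mathcal Z_{1-\alpha/2}\,\frac{2\|\Gamma_q\|\,\|\widehat e\|_2}T$$
has asymptotic coverage $1-\alpha$, where $\mathcal Z_{1-\alpha/2}$ is the standard normal quantile.

## 6 Discussion and Future Work

Our results separate what reanalysis can achieve from what requires a new experiment. Consider a cumulative effect with a large fixed number $K$ of lags, under mean-square bounded errors. Reanalysis of a coin-flip trial lowers the risk constant from at least $K^2$ to about $4K^2/\pi^2$, and no further. Redesign lowers it to $K$, and neither balancing nor adaptivity improves on that.

Three questions remain. First, for uniformly bounded errors we determine the Bernoulli risk only up to an absolute constant, and we have not determined the risk over all designs. Second, our estimator is minimax but is not better for every error sequence. When the errors resemble white noise, the unextended weights $p=q$ do better, so it would be useful to choose the extension from the residuals. Third, Theorem 3 treats fixed finitely supported $q$ and characterizes $\gamma_\pm(q)$ variationally. We do not know an efficient way to compute it beyond the factor in (14).

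## A Technical Proofs

In A.1 and A.2, the symbol $\lesssim$ hides a factor $C(B,\sigma)(m/S_{\min})^{C_0}$ with $C_0$ absolute. We write $w=w^p$.

### A.1 Moments of Block Designs

**Lemma 4.** *Let $|\tilde p|^2\le\gamma^2S$ and $2\le\ell\le24$. For deterministic $h,d\in\mathbb R^T$ and $k\in[T]$,*
$$\|\langle z,h\rangle\|_{L^\ell}\lesssim\|h\|_2,\qquad\|\langle w,h\rangle\|_{L^\ell}\lesssim\gamma\|h\|_2, \tag{16}$$
$$\Big\|\sum_{t=k}^{T-1}w_t(\mathcal T_dz)_t-\sum_{j<T}\big(T-\max(j,k)\big)p_jd_j\Big\|_{L^\ell}\lesssim\gamma\big(\|\mathcal T_d\|_F+\|d\|_1\big). \tag{17}$$

*Proof.* Condition on the offset $U$. By symmetry of $\nu$, the $j$th block can be written as $\varepsilon_jv_j$, with independent $v_j\sim\nu$ and independent fair signs $\varepsilon_j$. Khintchine's inequality gives $\|\sum_tc_tz_t\|_{L^\ell}\le C\sqrt m\|c\|_2$ for $c\in\ell_2(\mathbb Z)$. Since $\|\tilde f\|_\infty\le\gamma/\sqrt{S_{\min}}$, this proves (16).

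The random sum in (17) is a quadratic form in $(z_t)_{t\in\mathbb Z}$. Its matrix $M$ satisfies $\|M\|_F\le\|\tilde f\|_\infty\|\mathcal T_d\|_F$. Partition $M$ into $m\times m$ blocks $M_{ij}$, so that $|v_i^\top M_{ij}v_j|\le m\|M_{ij}\|_F$.

Given the $v_j$, the terms with $i\ne j$ form a Rademacher chaos of degree two. By hypercontractivity, its $L^\ell$ norm is at most $Cm\|M\|_F$. The diagonal terms are independent and bounded. By Hoeffding's inequality, their sum is within $Cm\|M\|_F$ of its mean in $L^\ell$.

That mean, conditional on $U$, is
$$\sum_jd_j\sum_{t=\max(j,k)}^{T-1}\mathbb E[w_tz_{t-j}\mid U].$$
The inner summand is $m$-periodic in $t$ and bounded by $\sqrt m\|f\|_2$. By (4), its average over a period is $p_j$. Each inner sum is therefore within $2m^{3/2}\|f\|_2\lesssim\gamma$ of $(T-\max(j,k))p_j$. ∎

### A.2 Proof of Proposition 1

We first compare the pilot with a deterministic vector. Recall that $2y=\mathcal T_gz+\mathcal T_g\mathbf 1+2e$ and $T=\eta^{-6}$. Lemma 4 with $p=u_k$ gives, for $k\le(1-\eta)T$,
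$$\|\check g_k-g_k\|_{L^{24}}\lesssim\frac{\sqrt T}{T-k}\le\eta^2 .$$
Let $\bar g_k=\operatorname{soft}(g_k)$ for these $k$, and $\bar g_k=0$ otherwise.

At most $2B/\eta$ of these indices have $|g_k|>\eta/2$. For them we use $|\widehat g_k-\bar g_k|\le|\check g_k-g_k|$. For the rest, $\bar g_k=0$ and
$$|\widehat g_k|\le|\check g_k-g_k|\,\mathbf 1\{|\check g_k-g_k|>\eta/2\}\le(2/\eta)^5|\check g_k-g_k|^6,$$
which has $L^4$ norm $\lesssim\eta^7$. Summing the two groups yields
$$\sum_k\|\widehat g_k-\bar g_k\|_{L^4}\lesssim\eta . \tag{18}$$
The deterministic vector $\delta=g-\bar g$ has $|\delta_k|\le|g_k|$ for all $k$, and $|\delta_k|\le\eta$ for $k\le(1-\eta)T$. Hence
$$\|\delta\|_1\le B,\qquad\|\mathcal T_\delta\|_F^2\le\eta T(B+B^2). \tag{19}$$

Next define the random linear functional
$$\Lambda(d)=\tfrac1T\langle w,P\mathcal T_d(z+\mathbf 1)\rangle-\tau(q;d).$$
By (5), the remainder in Proposition 1 is exactly $\Lambda(g-\widehat g)$. Write $I-P=\sum_j\phi_j\phi_j^\top$, where the $\phi_j$ are the normalized indicators of the intervals. There are at most $2/\eta$ of them. For deterministic $d$,
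$$T\Lambda(d)=\big[\langle w,\mathcal T_dz\rangle-T\tau(q;d)\big]-\sum_j\langle w,\phi_j\rangle\langle z,\mathcal T_d^\top\phi_j\rangle+\langle w,P\mathcal T_d\mathbf 1\rangle .$$

The first term is bounded by (17) with $k=0$. By (16) and Hölder's inequality, the second has $L^4$ norm $\lesssim\gamma\|d\|_1/\eta$. For the third, the oscillation of $\mathcal T_d\mathbf 1$ on an interval is at most the $\ell_1$ mass of $d$ there, so
$$\|P\mathcal T_d\mathbf 1\|_2^2\le\lceil\eta T\rceil\,\|d\|_1^2 . \tag{20}$$
Since $1/\eta\le\sqrt{\eta T}$, the three bounds combine to give
$$T\|\Lambda(d)\|_{L^4}\lesssim\gamma\big(\|\mathcal T_d\|_F+\sqrt{\eta T}\,\|d\|_1\big).$$
Thus $\|\Lambda(u_k)\|_{L^4}\lesssim\gamma/\sqrt T$, and (19) gives $\|\Lambda(\delta)\|_{L^4}\lesssim\gamma\sqrt{\eta/T}$. By (18),
$$\|\Lambda(g-\widehat g)\|_{L^2}\le\|\Lambda(\delta)\|_{L^2}+\sum_k\|\widehat g_k-\bar g_k\|_{L^4}\|\Lambda(u_k)\|_{L^4}\lesssim\gamma T^{-7/12}.$$

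Finally,
$$\|\widehat e-Pe\|_2\le\tfrac12\|\mathcal T_\delta z\|_2+\tfrac12\|P\mathcal T_\delta\mathbf 1\|_2+\sqrt T\,\|\widehat g-\bar g\|_1 .$$
By (16) and (18)–(20), its expectation is $\lesssim\sqrt{\eta T}=T^{5/12}$. ∎

### A.3 Proof of Lemma 2

Write $\lambda=|\lambda|e^{i\phi}$ and $n=\lceil1/(1-|\lambda|)\rceil$. Then $|\lambda|^n\le e^{-1}$ and $n(1-|\lambda|^2)\le4$. For a real vector $v$ of length at most $n$, define
$$H(v)=\frac1{\sqrt n}\max_k\Big|\sum_{j\le k}e^{-ij\phi}v_j\Big|,\qquad\chi(v)=\min\{1,(3-H(v))_+\}.$$
Both functions are $1$-Lipschitz. If $G$ is standard Gaussian, Kolmogorov's maximal inequality gives $\mathbb P(H(G)>2)\le1/4$. Hence $\mathbb E\chi(G)^2\ge3/4$.

Reweight the Gaussian density by $\chi^2$ and normalize. The Fisher information of the resulting law in a unit direction $h$ is at most
$$\frac{\mathbb E\big(2\partial_h\chi(G)-\chi(G)\langle h,G\rangle\big)^2}{\mathbb E\chi(G)^2}\le\frac43(2+1)^2=12 .$$
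Build $\xi$ from independent consecutive blocks with this law, each of length $n$ except possibly the last. Its Fisher information matrix is block diagonal and at most $12I$. Every block has $H\le3$ almost surely.

Fix $t$. Up to a unimodular factor, a block $v$ contributes
$$\sqrt{1-|\lambda|^2}\sum_{j\le k}W_je^{-ij\phi}v_j$$
to $(\mathcal T_{\kappa_\lambda}\xi)_t$, where $0\le W_0\le\dots\le W_k$ are powers of $|\lambda|$. By summation by parts, this has modulus at most $\sqrt{1-|\lambda|^2}\cdot2W_k\cdot3\sqrt n\le12W_k$.

For the block containing $t$ we have $W_k\le1$. For the $l$th block before it, $W_k\le e^{-(l-1)}$. The total is at most $12\big(1+1/(1-e^{-1})\big)<32$. ∎

### A.4 Proof of Lemma 3

Put $\gamma_0=\gamma_\pm(q)$. We use the Fejér–Riesz theorem in the following form. A strictly positive even trigonometric polynomial equals $|\tilde h|^2$, where $h$ is real, finitely supported, and has a summable one-sided convolution inverse $h^{-1}$.

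*Step 1: several filters reduce to one.* Let $b_1,\dots,b_n$ be finitely supported. Put
$$a_j=\Gamma_qb_j,\qquad V=\sum_j\|a_j\|_2^2,\qquad d=\sum_ja_j*b_j,$$
so that $\langle q,d\rangle=V$. Factor $\epsilon+\sum_j|\tilde b_j|^2=|\tilde h|^2$, and let $a=h^{-1}*d$. By Cauchy–Schwarz, $|\tilde a|^2\le\sum_j|\tilde a_j|^2$, so $\|a\|_2^2\le V$. Therefore $V=\langle a,\Gamma_qh\rangle\le\sqrt V\gamma_0\|h\|_\pm$. Letting $\epsilon\to0$ gives
$$\sum_j\|\Gamma_qb_j\|_2^2\le\gamma_0^2\max_{\mu\in\mathcal M}\sum_j\int|\tilde b_j|^2d\mu .$$

*Step 2: one spectrum serves all filters.* This is the separation argument behind Pietsch's domination theorem [15]. The functions
$$\mu\mapsto\gamma_0^2\int|\tilde b|^2d\mu-\|\Gamma_qb\|_2^2$$
are continuous and affine on $\mathcal M$. By Step 1, every convex combination of them has a nonnegative maximum. The minimax theorem shows that any finitely many are simultaneously nonnegative at some point. Compactness then gives $\mu\in\mathcal M$ with
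$$\|\Gamma_qb\|_2^2\le\gamma_0^2\int|\tilde b|^2d\mu \tag{21}$$
for all finitely supported $b$. Both quadratic forms have real symmetric matrices, so (21) also holds for complex $b$.

*Step 3: passage to a block design.* Take $m$ consecutive terms of a sign sequence with spectral measure $\mu$, and multiply them by an independent fair sign. With this block law, the spectral density $S_m$ is the convolution of $\mu$ with the Fejér kernel $\mathcal F_m$.

Let $q_k^{(m)}=(1-k/m)_+q_k$ and $b_k^\phi=e^{ik\phi}b_k$. Integrating over $\phi$, we have $(\Gamma_{q^{(m)}}b)_j=\int\mathcal F_m(\phi)e^{ij\phi}(\Gamma_qb^\phi)_j$. Jensen's inequality and (21) give
$$\|\Gamma_{q^{(m)}}b\|_2^2\le\gamma_0^2\int|\tilde b|^2S_m .$$
Choose $m$ so large that $\|q-q^{(m)}\|_1\le\gamma-\gamma_0$. By the triangle inequality and Cauchy–Schwarz,
$$\|\Gamma_qb\|_2^2\le\gamma^2\int|\tilde b|^2S,\qquad S=\frac{\gamma_0}\gamma S_m+1-\frac{\gamma_0}\gamma>0 . \tag{22}$$
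This $S$ is realized by mixing the block law with the uniform law on $\{\pm1\}^m$. By continuity, (22) holds for all $b\in\ell_2$.

*Step 4: the extension.* Factor $S=|\tilde h|^2$. The map $b\mapsto\Gamma_q(h^{-1}*b)$ is the Hankel operator of $q'_k=\sum_j(h^{-1})_jq_{k+j}$. By (22), its norm is at most $\gamma$. Nehari's theorem gives an extension $p'$ of $q'$ with $|\tilde p'|\le\gamma$. Then $p_k=\sum_jh_jp'_{k+j}$ extends $q$, and $|\tilde p|^2=|\tilde p'|^2S\le\gamma^2S$. ∎

### A.5 Proof of (15)

Allowing complex $d$, and maximizing $|\sum_kd_k|$, does not change $N_K$: rotate $d$ and take real parts.

Let $f$ be integrable and of exponential type at most $\pi$. Its transform $\Psi(t)=\int_{\mathbb R}f(x)e^{-2\pi ixt}dx$ is continuous and vanishes for $|t|\ge1/2$. Put $d_k=\Psi(k/K-1/2)$ for $k\in[K]$. The $K$-periodization of $e^{\pi ix}f(x)$ equals $K^{-1}\tilde d(2\pi x/K)$, so $\|\tilde d\|_1\le\int_{\mathbb R}|f|$. The Riemann sums $K^{-1}\sum_kd_k$ converge to $f(0)$. Hence $\liminf N_K/K\ge\mathscr C$.

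Conversely, given $d\in\mathbb R^K$, write $t=x/(K+1)$ and set
$$f(x)=e^{-\pi i(K-1)t}\,\tilde d(2\pi t)\Big(\frac{\sin\pi t}{\pi t}\Big)^2 .$$
This function has type at most $\pi$, and $f(0)=\sum_kd_k$. The integer translates in $t$ of the last factor sum to one, so $\int_{\mathbb R}|f|=(K+1)\|\tilde d\|_1$. Therefore $N_K\le\mathscr C(K+1)$. ∎
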